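# THE COST OF FEJÉR MONOTONE NEWTON STEPS AT DEGENERATE SOLUTIONS OF THE MONOTONE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-type method of Solodov and Svaiter for monotone complementarity problems never increases the distance to any solution. Each of its fast local steps costs two function evaluations and one linear complementarity problem. We ask whether a few linear systems can replace this subproblem. We consider deterministic methods that see the problem through values and Jacobians, compute in stages of polynomial size and algebraic degree, and keep the error within a fixed multiple of its initial value on all smooth strongly monotone problems. One stage can solve polynomially many linear systems. We construct strongly monotone problems in $\mathbb R^n$ with $d$ degenerate indices and condition number exponential in $d$. From suitable starting points arbitrarily close to the solution, halving the error in $T$ stages of exact rational arithmetic takes at least $d-O(T^2\log n)$ evaluations. Under worst-case rounding to polynomially many digits, the bound improves to $d-O(T\log n)$, so that two evaluations require $\Omega(d/\log n)$ successive stages. Conversely, we give a globally convergent Fejér monotone method which, near a solution with positive definite, Lipschitz continuous Jacobian, has order four and uses $O(1)$ exact stages and $d+4$ evaluations per iteration.

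**Key words.** nonlinear complementarity problem, Newton method, Fejér monotonicity, degenerate solution, lower bound, parametric linear programming

**AMS subject classifications.** 90C33, 90C60, 68Q17

## 1. Introduction

Given a continuous monotone map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

An index $i$ is *degenerate* at a solution $\bar x$ if $\bar x_i=F_i(\bar x)=0$. A sequence $\{x^k\}$ is *Fejér monotone* if

$$\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|\quad\text{for all $k$ and all solutions }\bar x. \tag{1.2}$$

Solodov and Svaiter [15] showed that a Newton-type method can satisfy (1.2) on every monotone problem. This property gives them convergence of the whole sequence whenever a solution exists. Their method is also fast. If $\nabla F$ is positive definite and Hölder continuous near $\bar x$, then, with suitable parameters, one iteration from any nearby feasible point reduces the error superlinearly [15, proof of Theorem 4.3]. Degenerate indices are allowed. The iteration evaluates $F$ at two points and solves one linear complementarity problem (LCP).

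The LCP is the expensive part, and it is natural to try to remove it. Semismooth Newton methods such as [2] need only one linear system per iteration, even at degenerate solutions. However, they are globalized by merit functions, which do not give (1.2).

Several methods combine linear systems with proximal or projection steps. Yamashita and Fukushima [18] solve proximal subproblems by a generalized Newton method, and their superlinear rate for the combined process assumes that no index is degenerate. That assumption is removed in [1] by adding a separate local iteration. The methods of [16, 17] accept a Newton point when it reduces a residual and keep hyperplane projections as a safeguard, so their fast steps are not required to satisfy (1.2). The Newton proximal extragradient method [9] retains (1.2), but it also retains the linearized variational inequality as its subproblem.

To our knowledge, no lower bound explains this situation. The closest negative result is that of Monteiro and Wright [10], who showed that degeneracy prevents superlinear convergence of a class of interior-point methods. Oracle lower bounds, including the recent ones for methods that use derivatives [4, 5], treat computation between evaluations as free. They therefore cannot distinguish an LCP from a linear system.

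In this paper we show that a Fejér monotone method which gives up the LCP must pay about one function evaluation for each degenerate index. We consider deterministic methods that work in *stages*, each able to solve polynomially many linear systems and to branch on signs. Suppose that such a method halves the error within $T$ stages and $m$ evaluations, from every feasible point near the solution of every smooth strongly monotone problem with $d<n$ degenerate indices. Theorem 4.4 shows that

$$m\ge d-O(T^2\log n)$$

in exact rational arithmetic, and that

$$m\ge d-O(T\log n)$$

if the method may also take roots but must tolerate arbitrary relative errors of size $2^{-\mathrm{poly}(n)}$. In the second setting, keeping the two evaluations of [15] can cost $\Omega(n/\log n)$ successive stages. No complexity-theoretic hypothesis is used, and (1.2) can be weakened to boundedness by any fixed multiple of the initial error. Theorem 5.3 shows that, for Lipschitz continuous Jacobians, $m=d+4$ and $T=O(1)$ suffice in exact arithmetic. The coefficient of $d$ is therefore sharp.

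The lower bound concerns the first substantial step from a worst-case point near the solution, and the hard problems are exponentially ill-conditioned. It does not exclude a superlinear tail after this cost has been paid.

The proof shows that, to justify a long step, a method must place its trial points so that their span nearly contains the solution of a linear program encoded in the Jacobian. This part uses the resisting oracle idea [13] and the link between monotone and nonexpansive extensions [6, 8]. We then encode a parametric Klee–Minty program [7, 12]. The degree count that gives $T^2$ follows Mulmuley's lower bounds for parallel computation [11]. To replace $T^2$ by $T$, we choose the rounding errors so that degrees do not accumulate. Taylor polynomials on small pieces play a similar role in Yomdin's work on entropy [19].

## 2. The class of methods

Norms without a subscript are Euclidean or spectral. Call $F$ *admissible* if it is $C^\infty$, Lipschitz continuous, and strongly monotone on $\mathbb R^n$. Then NCP($F$) has exactly one solution.

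A method keeps a list of real numbers, which initially consists of the components of $x^0\ge0$. Nothing is ever deleted from the list.

**Definition 2.1.** In a *stage of size* $D\ge n$, the method selects at most $D$ rational expressions in the numbers on the list. They have rational coefficients, numerators and denominators of degree at most $D$, and denominators that do not vanish at the current values. The selection may depend in any deterministic way on the stage number and on the signs of the numbers on the list.

The method may group values of these expressions into vectors and declare each vector an *iterate* or a *trial point*. The values of the expressions, and the entries of $F(y)$ and $\nabla F(y)$ at each trial point $y\in\mathbb R^n$, are appended to the list. Each trial point counts as one *evaluation*.

This describes *exact arithmetic*. In *precision* $b$, where $b\ge1$ is an integer, there are two changes. A nonnegative value may be raised to a selected power $\vartheta\in(0,1]$ before it is appended. Also, each appended number is multiplied by an arbitrary factor in $[1-2^{-b},1+2^{-b}]$, which the method does not control.

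By Cramer's rule, one stage of size polynomial in $n$ can solve polynomially many linear systems of order $n$. Componentwise minima, ratio tests, and hyperplane projections take $O(1)$ stages. In precision $b$, so do norms, their fractional powers, and the Fischer–Burmeister function. Trial points need not be feasible or close to the iterates.

**Definition 2.2.** Let $K\ge2$ be an integer. A method is *$K$-stable* if, for every admissible $F$ with solution $\bar x$, every $x^0\ge0$, and every choice of rounding errors, all its iterates satisfy

$$\|x^k-x^0\|\le K\|x^0-\bar x\|. \tag{2.1}$$

The constant $K$ may depend on $n$. Property (1.2) implies (2.1) with $K=2$. Thus the definition covers, for example, the hybrid projection–proximal point method [14] with any inner solver built from stages that enforces its error criterion.

## 3. Stability analysis

We begin by identifying points that finitely many evaluations cannot exclude as solutions.

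**Lemma 3.1.** *Let $F$ be admissible and $y^1,\dots,y^m\in\mathbb R^n$. Suppose that $z,w\ge0$, $\langle z,w\rangle=0$, and*

$$\langle F(y^i)-w,\,y^i-z\rangle>0,\qquad i=1,\dots,m. \tag{3.1}$$

*Then $z$ solves NCP($\tilde F$) for some admissible $\tilde F$ that has the same value and Jacobian as $F$ at every $y^i$.*

*Proof.* We may assume that the $y^i$ are distinct. By (3.1), they differ from $z$. On disjoint closed balls of radius $2\rho$ about these points, define

$$G(x)=F(y^i)+\nabla F(y^i)(x-y^i)\ \text{ near }y^i,\qquad G(x)=w+x-z\ \text{ near }z.$$

Each piece is strongly monotone. If $\rho$ is small, then (3.1) and the strong monotonicity of $F$ show that $\langle G(x)-G(x'),x-x'\rangle$ is bounded below by a positive constant for $x,x'$ in different balls. Hence, on the union of the balls, $G$ is strongly monotone with some modulus $\mu>0$ and Lipschitz continuous with some constant $L$.

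For $\alpha=\mu/L^2$, the map $I-\alpha G$ is a contraction. By Kirszbraun's theorem [6], it extends to $\mathbb R^n$ with the same Lipschitz constant. Convolve the extension with a smooth even probability density supported in the ball of radius $\rho$. The result $Q$ is a smooth contraction. It equals $I-\alpha G$ on the balls of radius $\rho$, because this convolution preserves affine maps. Take $\tilde F=(I-Q)/\alpha$. Then $\tilde F(z)=w$, so $z$ solves NCP($\tilde F$). ∎

The optimality conditions of a linear program have the form

$$p\ge0,\qquad Bp+q\ge0,\qquad\langle p,Bp+q\rangle=0, \tag{3.2}$$

where $B$ is skew-symmetric, say of order $\nu<n$. We now encode (3.2) in an admissible map.

Let $R\ge3$ be an integer with $\|B\|,\|q\|\le R$, and put

$$\varepsilon=R^{-8},\qquad \psi(t)=t-1-\frac{\varepsilon^2}{1+(t-1)^2}.$$

Then $|\psi'-1|\le\varepsilon^2$ and $|\psi''|\le2\varepsilon^2$. The unique zero $\xi>1$ of $\psi$ satisfies $(\xi-1)^3+(\xi-1)=R^{-16}$. It is irrational: if $\xi-1=i/j$ in lowest terms, then $i(i^2+j^2)/j^3$ is in lowest terms and its numerator exceeds one. The only purpose of the nonlinear term is to keep trial points from hitting the solution exactly.

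Write $x=(p,t,x'')\in\mathbb R^\nu\times\mathbb R\times\mathbb R^{n-\nu-1}$, fix $\kappa\in\{0,1\}^{n-\nu-1}$, and define

$$F(x)=\Big((B+\varepsilon I)p+\varepsilon\psi(t)q,\ \ -\varepsilon\langle q,p\rangle+\varepsilon^3\psi(t),\ \ x''+\kappa\Big). \tag{3.3}$$

The quadratic form of $\nabla F$ in a direction $(p,\theta,x'')$ is

$$\varepsilon\|p\|^2+\varepsilon(\psi'-1)\theta\langle q,p\rangle+\varepsilon^3\psi'\theta^2+\|x''\|^2 .$$

The second term has absolute value at most $\varepsilon^3R|\theta|\|p\|\le(\varepsilon\|p\|^2+\varepsilon^3\theta^2)/4$. Thus $F$ is strongly monotone with modulus $\varepsilon^3/2$. Both $F$ and $\nabla F$ are Lipschitz continuous with constant $2R$. The solution is $\bar x=(0,\xi,0)$, and $F(\bar x)=(0,0,\kappa)$. In particular, the first $\nu$ indices are degenerate.

Let $p^*$ solve (3.2), let $w^*=Bp^*+q$, and let $A$ be the support of $p^*$. We call $p^*$ *$R$-regular* if

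$$\min_i(p_i^*+w_i^*)\ge1/R,\qquad \|p^*\|\le R,\qquad \|(B_{AA})^{-1}\|\le R. \tag{3.4}$$

In the next theorem the starting point already has the correct zero components, so only a scalar equation remains to be solved. Even so, a stable method cannot move appreciably until its trial points capture $p^*$.

**Theorem 3.2.** *Let $R\ge K$, and let $p^*$ be an $R$-regular solution of (3.2). Apply a $K$-stable method to (3.3) from $x^0=\bar x+\tau(0,1,0)$, where $\tau>0$. Suppose that, using only trial points $y^i=(p^i,t_i,\cdot)\ne\bar x$, $i=1,\dots,m$, it produces an iterate with $\|x^k-x^0\|\ge\tau/K$. Then*

$$\operatorname{dist}\big(p^*,\operatorname{span}\{p^1,\dots,p^m\}\big)\le1/R .$$

*Proof.* Let $\Omega$ be the compact convex set of pairs $(a,c)\in\mathbb R^\nu\times\mathbb R^\nu$ such that $a$ is supported in $A$, $c$ is supported in the complement $A^c$, and

$$\|a-p^*\|\le1/R,\qquad\|c-w^*\|\le1/R.$$

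By (3.4), these vectors are nonnegative. For $(a,c)\in\Omega$, set

$$z=\bar x+\tau(\varepsilon a,1,0),\qquad w=F(\bar x)+\tau\varepsilon(c,0,0).$$

Then $z,w\ge0$, $\langle z,w\rangle=0$, and

$$K\|x^0-z\|\le K\tau\varepsilon(R+1)<\tau/K .$$

If (3.1) held, the method would produce the same iterate $x^k$ on the map $\tilde F$ of Lemma 3.1, given the same rounding errors. This would contradict (2.1). Hence, for some $i$,

$$0\ge\langle F(y^i)-w,y^i-z\rangle=\langle F(y^i)-F(\bar x),y^i-\bar x\rangle-\tau\varepsilon\,\Psi(p^i,\omega_i;a,c), \tag{3.5}$$

where $\omega_i=\varepsilon\psi(t_i)$ and

$$\Psi(p,\omega;a,c)=\langle Bp+\omega q,a\rangle+\langle p,c-q\rangle+\varepsilon(\langle p,a\rangle+\omega).$$

Since $y^i\neq\bar x$, the first term on the right of (3.5) is positive. Thus $\max_i\Psi(p^i,\omega_i;a,c)>0$ throughout $\Omega$.

The function $\Psi$ is linear in $(p,\omega)$ and affine in $(a,c)$. By the minimax theorem, some convex combination $(p,\omega)$ of the pairs $(p^i,\omega_i)$ satisfies $\Psi(p,\omega;a,c)>0$ on all of $\Omega$. This combination is nonzero, and we rescale it so that $\|(p,\omega)\|=1$.

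Skew-symmetry gives $\langle q,p^*\rangle=\langle w^*,p^*\rangle=0$ and $\langle Bp,p^*\rangle+\langle p,w^*-q\rangle=0$. Therefore

$$\Psi(p,\omega;a,c)=\langle Bp+\omega q,a-p^*\rangle+\langle p,c-w^*\rangle+\varepsilon(\langle p,a\rangle+\omega).$$

The last term is at most $2R\varepsilon$. Minimizing the other two over $\Omega$, we obtain

$$\|(Bp+\omega q)_A\|+\|p_{A^c}\|\le2R^2\varepsilon. \tag{3.6}$$

Let $v=p-\omega p^*$. Then $v_{A^c}=p_{A^c}$ and, because $w_A^*=0$,

$$B_{AA}v_A=(Bp+\omega q)_A-B_{AA^c}\,p_{A^c}.$$

By (3.4) and (3.6), $\|v\|\le(2R^4+2R^2)\varepsilon\le R^{-3}$. The normalization gives $1\le(R+1)|\omega|+\|v\|$, so $|\omega|\ge R^{-2}$. Hence $\|p/\omega-p^*\|\le1/R$, and $p/\omega$ lies in the required span. ∎

## 4. Complexity analysis

We next choose a family of linear programs whose solutions change too quickly for a short computation to follow. Let $\ell\ge4$. For $s\in[0,1]$, consider

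$$\min\ \langle\gamma,u\rangle\quad\text{subject to}\quad Eu\ge\beta(s),\quad u\in\mathbb R^\ell_+,$$

where $\gamma_j=8^{\ell-j}$, $\beta_j(s)=2^js-1$, and $E$ is lower triangular with $E_{jj}=1$ and $E_{ji}=2^{j-i+1}$ for $i<j$. Its optimality conditions are (3.2) with $\nu=2\ell$ and

$$p=(u,\pi),\qquad B=\begin{pmatrix}0&-E^\top\\E&0\end{pmatrix},\qquad q=(\gamma,-\beta(s)). \tag{4.1}$$

Set $R=2^{4\ell}K$, so that $\|B\|,\|q\|\le R$. Let $F_s$ be the resulting map (3.3). All the $F_s$ have the same solution $\bar x$.

Define $s_0=s$ and $s_j=\min\{2s_{j-1},\,2-2s_{j-1}\}$. Call $j\in\{1,\dots,\ell\}$ *active* if $s_{j-1}>1/2$. Let

$$\Sigma=\{s\in(0,1):\ 2^{4\ell}s\in\mathbb Z,\ 2^\ell s\notin\mathbb Z\}.$$

**Lemma 4.1.** *For $s\in\Sigma$, problem (3.2), (4.1) has an $R$-regular solution $p^*(s)=(u,\pi)$, given by*

$$u_j=2s_{j-1}-1,\qquad \pi_j=\gamma_j-\sum_{i>j}2^{i-j+1}\pi_i \tag{4.2}$$

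*for active $j$, and by $u_j=\pi_j=0$ otherwise. Moreover, $0\le u_j\le1$ and $0\le\pi_j\le\gamma_j$.*

*Proof.* We have $s_j=2s_{j-1}-2u_j$ for all $j$. By induction,

$$(Eu-\beta(s))_j=u_j-(2s_{j-1}-1).$$

This slack is zero if $j$ is active, and equals $1-2s_{j-1}$ otherwise. Since $2s_{j-1}\equiv\pm2^js \pmod 1$ and $s\in\Sigma$, we have $|2s_{j-1}-1|\ge2^{-4\ell}$.

If $0\le\pi_i\le\gamma_i$ for $i>j$, then the sum in (4.2) lies in $[0,2\gamma_j/3]$. Backward induction therefore shows that, for active $j$, we have $\pi_j\in[\gamma_j/3,\gamma_j]$ and $(\gamma-E^\top\pi)_j=0$. For inactive $j$, we have $(\gamma-E^\top\pi)_j\ge\gamma_j/3$. This proves complementarity and the first two conditions in (3.4).

Up to sign and transposition, the nonzero blocks of $B_{AA}$ are the principal submatrix of $E$ on the active indices. Conjugation by $\operatorname{diag}(2^j)$ turns this submatrix into a unit lower triangular matrix with all entries below the diagonal equal to $2$. The inverse of the latter has entries in $\{0,1,\pm2\}$. Hence $\|(B_{AA})^{-1}\|\le\ell2^{\ell+1}\le R$. ∎

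For any $p=(u,\pi)\in\mathbb R^{2\ell}$, write $\hat p=(u,\pi_1/\gamma_1,\dots,\pi_\ell/\gamma_\ell)$. This scaling does not increase distances, and $\hat p^*(s)\in[0,1]^{2\ell}$.

**Lemma 4.2.** *Let $0\le h<\ell$, and let $I\subset[0,1]$ be a dyadic interval of length $2^{-h}$. If a subspace $V\subset\mathbb R^{2\ell}$ satisfies $\operatorname{dist}(\hat p^*(s),V)\le1/(30\ell)$ for all $s\in\Sigma\cap I$, then $\dim V\ge2(\ell-h)$.*

*Proof.* Project all vectors, and $V$, onto the $2(\ell-h)$ coordinates $u_j$ and $\pi_j/\gamma_j$ with $j>h$. Denote the corresponding unit vectors by $a^j$ and $c^j$. Put

$$f^j=a^j+c^j,\qquad g^j=\tfrac12c^j+f^{j+1}\quad(j<\ell),\qquad g^\ell=c^\ell .$$

Let $\zeta=2^{-3\ell}$ and $j>h$. On $I$, the function $s_h$ equals $\pm2^hs$ plus an integer, and its range is $[0,1]$. So for $\alpha\in\{1-\zeta,\frac12+\zeta\}$ there is $s\in I$ with $s_h=2^{h+1-j}\alpha$. Its reduced denominator is $2^{3\ell+j-1}$, so $s\in\Sigma$. The indices strictly between $h$ and $j$ are inactive, and $s_{j-1}=\alpha$.

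If $\alpha=1-\zeta$, then $u_j=1-2\zeta$ and $s_j=2\zeta$, so no later index is active. By (4.2), $\|\hat p^*(s)-f^j\|_\infty\le2\zeta$.

If $\alpha=\frac12+\zeta$, then $u_j=2\zeta$. For $j<\ell$ we also get $u_{j+1}=1-4\zeta$ and $s_{j+1}=4\zeta$. No index after $j+1$ is then active, so $\pi_{j+1}=\gamma_{j+1}$ and $\pi_j=\gamma_j/2$. For $j=\ell$ we get $\pi_\ell=\gamma_\ell$. In both cases, $\|\hat p^*(s)-g^j\|_\infty\le4\zeta$.

Since $4\zeta\le1/(100\ell)$, every $f^j$ and $g^j$ is within $1/(20\ell)$ of the projected subspace in the maximum norm. Now $c^j=2(g^j-f^{j+1})$ for $j<\ell$, $c^\ell=g^\ell$, and $a^j=f^j-c^j$. So every unit vector is within $1/(4\ell)$ of that subspace. The approximating vectors form a strictly diagonally dominant matrix of order $2(\ell-h)$ and are therefore independent. ∎

The last lemma shows that rational functions are nearly constant on some subinterval of moderate length. It also supplies the rounding errors that we shall use.

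**Lemma 4.3.** *Consider at most $N$ nonzero real rational functions, each with at most $N$ complex zeros and poles in total, counted with multiplicity. Let $0<\eta\le1/4$. Every interval $I$ contains a closed interval $I'$ of length $\eta|I|/(16N^3)$, with midpoint $\bar s$, on which each of these functions $f$ is finite and nonzero and satisfies*

$$|f(s)-f(\bar s)|\le\eta|f(\bar s)|. \tag{4.3}$$

*Moreover, for each $\vartheta\in(0,1]$ and each integer $b\ge1$, some polynomial $Q$ of degree at most $b$ with rational coefficients satisfies $\big|Q-|f|^\vartheta\big|\le2^{-b}|f|^\vartheta$ on $I'$.*

*Proof.* Divide $I$ into $2N^2$ equal parts. The open discs having these parts as diameters are disjoint, so one of them contains no zero or pole. Let $\bar s$ be its center. Its radius is $|I|/(4N^2)$.

Put $\rho=\eta|I|/(16N^3)$. For complex $s$ with $|s-\bar s|\le\rho$, the quotient $f(s)/f(\bar s)$ is a product of at most $N$ factors $(1+z)^{\pm1}$ with $|z|\le\eta/(4N)$. It therefore has a holomorphic logarithm of modulus at most $\eta/2$. Thus $\phi=(f/f(\bar s))^\vartheta$ is holomorphic there, and $|\phi-1|\le\eta$.

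Take $I'=[\bar s-\rho/2,\bar s+\rho/2]$. The case $\vartheta=1$ gives (4.3). By Cauchy's estimates, the Taylor polynomial of $\phi$ of degree $b$ has error at most $\eta2^{-b}\le2^{-b}/4$ on $I'$, while $\phi\ge3/4$ there. Multiply this polynomial by $|f(\bar s)|^\vartheta$. The remaining slack allows us to make its coefficients rational. ∎

We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $n>d\ge1$, $T\ge1$, and $m\ge0$ be integers, and consider a $K$-stable method in $\mathbb R^n$ with stages of size $D$. Suppose that*

$$m\le d-CT^2\log D\qquad\text{in exact arithmetic}, \tag{4.4}$$

*or that*

$$m\le d-CT\log(bD)\qquad\text{in precision }b. \tag{4.5}$$

*Then there is an admissible $F$, whose solution $\bar x$ has exactly $d$ degenerate indices, and there are starting points $x^0\ge0$, $x^0\ne\bar x$, arbitrarily close to $\bar x$, for which the following holds. For some choice of the rounding errors, if any, every iterate produced within $T$ stages and $m$ evaluations satisfies*

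$$\|x^k-x^0\|<\frac1K\|x^0-\bar x\|. \tag{4.6}$$

*In particular, the error is not halved. The Lipschitz constants of $F$ and $\nabla F$, and the reciprocal of the modulus of strong monotonicity, are at most $(4^dK)^{25}$.*

*Proof.* Let $\ell=\lfloor d/2\rfloor$. For large $C$, the hypothesis implies $\ell\ge4$. Use the maps $F_s$ defined above, where $\kappa$ has one zero component if $d$ is odd and none otherwise. These maps have $d$ degenerate indices and satisfy the stated bounds. Stop the method just before it would exceed $T$ stages or $m$ evaluations.

Fix any rational $t>\xi$, and let $x^0=(0,t,0)$. We show that (4.6) holds on $F_s$ for some $s\in\Sigma$. Since $\Sigma$ is finite, one $s$ then serves for a sequence of values $t$ decreasing to $\xi$.

We first construct intervals $[0,1]=I_0\supset I_1\supset\cdots\supset I_T$, together with rounding errors, with two properties:

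1. For all $s\in I_j$, the method makes the same selections on $F_s$ in its first $j$ stages.
2. Each number on the list after $j$ stages is a rational function of $s$ with rational coefficients, finite and of constant sign on $I_j$. In precision $b$, it is a polynomial of degree at most $b$.

Both hold for $j=0$. Suppose that they hold for $j$. Since the signs are constant, stage $j+1$ makes the same selections for all $s\in I_j$.

Write the numbers on the list over a common denominator, with all degrees at most $\Delta\ge1$. Each selected expression then has numerator and denominator of degree at most $D\Delta$ in $s$. Together, the expressions can be written over a common denominator with degrees $O(D^2\Delta)$. At a trial point $y=(p,t',\cdot)$, the entries of $F_s$ and $\nabla F_s$ are polynomials of bounded degree in $(s,y)$, divided by $(1+(t'-1)^2)^2$. There are fewer than $D$ trial points, since $m<n\le D$. So the stage produces $O(D^3)$ rational functions. Together with the old ones, they can be written over a common denominator with degrees $O(D^3\Delta)$.

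Apply Lemma 4.3 with $\eta=1/4$ to the new functions that are not identically zero, and call the resulting interval $I_{j+1}$. In exact arithmetic, this completes the induction. In precision $b$, choose the rounding errors so that each appended nonzero number equals $\pm Q(s)$, where $Q$ is the polynomial given by the lemma. These errors are permitted, and they preserve signs.

In exact arithmetic, $\Delta$ grows by a factor $O(D^3)$ per stage. In precision $b$, it returns to $b$ after every stage. Thus all applications of the lemma can use one value $N\ge D$, with

$$\log N=O(T\log D)\qquad\text{or}\qquad\log N=O(\log(bD)), \tag{4.7}$$

respectively. It follows that $|I_T|\ge N^{-O(T)}$.

Next, let $\hat p^i(s)$ be the scaled first blocks of the trial points. There are at most $m$ of them. Choose a maximal subset that is independent over $\mathbb Q(s)$, make it the columns of a matrix $Y(s)$, and put

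$$\Pi=Y(Y^\top Y)^{-1}Y^\top,$$

with $\Pi=0$ if the subset is empty. The relations $\Pi=\Pi^\top=\Pi^2$ and $\Pi\hat p^i=\hat p^i$ are identities of rational functions, and $\operatorname{tr}\Pi$ is a constant not exceeding $m$. Wherever it is finite on $I_T$, the matrix $\Pi(s)$ is therefore an orthogonal projector of rank at most $m$ whose range contains all the $\hat p^i(s)$.

The $4\ell^2$ entries of $\Pi$ have degree $N^{O(1)}$. Apply Lemma 4.3 to the nonzero entries, with $\eta=1/(120\ell^2)$. We obtain an interval $I'\subset I_T$ of length at least $N^{-O(T)}$, with midpoint $\bar s$, on which

$$\|\Pi(s)-\Pi(\bar s)\|\le\eta\|\Pi(\bar s)\|_{\rm Frob}\le\eta\sqrt{2\ell}. \tag{4.8}$$

It contains a dyadic interval $I$ of length $2^{-h}$, where $h=O(T\log N)$. By (4.7), if $C$ is large enough, then (4.4) or (4.5) implies

$$m<2(\ell-h). \tag{4.9}$$

Suppose now that (4.6) fails for every $s\in\Sigma\cap I$. Each such $s$ is rational, so all trial points are rational and differ from $\bar x$. Theorem 3.2 and Lemma 4.1 give $\|\hat p^*(s)-\Pi(s)\hat p^*(s)\|\le1/R$. Using (4.8) and $\|\hat p^*(s)\|\le\sqrt{2\ell}$, we obtain

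$$\|\hat p^*(s)-\Pi(\bar s)\hat p^*(s)\|\le\frac1R+2\ell\eta\le\frac1{30\ell}\qquad\text{for all }s\in\Sigma\cap I .$$

By Lemma 4.2, the rank of $\Pi(\bar s)$ is at least $2(\ell-h)$. This contradicts (4.9). ∎

*Remark.* Take $d=n-1$, and let $D$ and $b$ be polynomial in $n$. A stable method that uses at most $n/2$ evaluations then needs $\Omega(n/\log n)$ stages to halve the error in precision $b$, and $\Omega(\sqrt{n/\log n})$ stages in exact arithmetic. The proof works for every rational $t>\xi$, so the first bound does not depend on starting closer to $\bar x$ than the working precision can resolve.

## 5. A matching algorithm

We now show that one evaluation per degenerate index, plus four, is enough. The idea is to take ordinary active-set Newton steps and then to probe $F$ once for each degenerate index. Every probe gives a half-space containing the solution set. Positive definiteness guarantees that some combination of these half-spaces proves (1.2), and the method never has to find that combination.

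Let $r(x)=\min\{x,F(x)\}$, taken componentwise. The index sets are estimated as in [3].

As a safeguard we use an iteration of [15, Algorithm 2.2] with $G_k=0$, $\mu_k=1$, and $\rho_k=0$. Its subproblem then has the explicit solution $\max\{0,x-F(x)\}$. We need the following facts from [15, Theorem 3.2 and (3.5)]. If $F$ is continuous and monotone and a solution exists, this iteration is well defined at every $x\ge0$ that is not a solution. It does not increase the distance to any solution, and its repeated application either terminates at or converges to a solution.

**Algorithm 5.1.** Choose $x^0\ge0$. Given $x=x^k$, stop if $r(x)=0$. Otherwise, compute $x^{k+1}$ as follows.

*Newton Step.* Set

$$P=\{i:x_i^2>\|r(x)\|_\infty\},\qquad Z=\{i\notin P:F_i(x)^2>\|r(x)\|_\infty\},$$

and let $W$ consist of the remaining indices. For a point $y$, let $\mathcal N(y)$ be the vector supported in $P$ that solves

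$$\big(F(y)+\nabla F(y)(\mathcal N(y)-y)\big)_P=0.$$

Compute $a=\mathcal N(x)$, $c=\mathcal N(a)$, $J=\nabla F(a)$, and $\sigma=\|x-c\|_\infty$. Let $g$ equal $F(a)+J(c-a)$ on $Z$ and vanish elsewhere. Go to the Safeguard Step unless these quantities are well defined, $H=(J+J^\top)/2$ is positive definite, $c\ge0$, $g_Z>0$, and $\sigma\ge\|r(x)\|_\infty^2$.

*Probing Step.* Compute $|W|+2$ directions. For $j\in W$, let $v^j$ differ from the $j$th unit vector only on $P$ and satisfy $(Jv^j)_P=0$. For $f=(1,\dots,1)$ and for $f=(x-c)/\sigma$, let $v^f$ be supported in $P$ and satisfy $(Jv^f)_P=f_P$. With the last sum running over all these directions, set

$$\Lambda=2+n\operatorname{tr}H^{-1}+2\|c\|_1+\sum_{i\in Z}\frac1{g_i}+\sum_v\big(\|v\|^2+\|Jv\|^2\big),\qquad\eta=\frac{\sigma}{6\Lambda^3}.$$

If $6\Lambda^4\sigma\le1$ and every direction $v$ satisfies

$$c+\sigma^2v\ge0,\qquad\|F(c+\sigma^2v)-g-\sigma^2Jv\|\le\sigma^2\eta, \tag{5.1}$$

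accept $x^{k+1}=c$. Otherwise, go to the Safeguard Step.

*Safeguard Step.* Obtain $x^{k+1}$ from $x$ by the iteration of [15] specified above.

**Lemma 5.2.** *If $F$ is monotone and $c$ is accepted, then every solution $z$ of NCP($F$) satisfies*

$$\|c-z\|^2\le\|x-z\|^2-\sigma^2/3. \tag{5.2}$$

*Proof.* Put $u=z-c$ and $\rho=\eta(1+\|u\|_1)$. Then $u_i\ge0$ for $i\notin P$. For every direction $v$, we have $\langle g,v\rangle=0$ and

$$\|v\|,\|Jv\|\le\Lambda-1,\qquad\langle Jv,v\rangle\le\Lambda/2,\qquad\sigma^2\Lambda\le\eta\le1/(6\Lambda^3).$$

The point $y=c+\sigma^2v$ is feasible, so $\langle F(y),z-y\rangle\le\langle F(z),z-y\rangle\le0$. Dividing by $\sigma^2$ and using (5.1), we get

$$\sigma^{-2}\langle g,u\rangle+\langle Jv,u\rangle\le\sigma^2\langle Jv,v\rangle+\eta(\|u\|+\sigma^2\|v\|)\le\rho .$$

For $i\in Z$, we have $\sigma^{-2}g_i\ge1/\eta\ge1+\|Jv\|$. Hence

$$\|u_Z\|_1+\langle(Jv)_P,u_P\rangle+\langle(Jv)_W,u_W\rangle\le\rho. \tag{5.3}$$

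Let $w=\sum_{j\in W}u_jv^j$. Then $w_W=u_W$, $w_Z=0$, and $(Jw)_P=0$. Multiply (5.3) for $v^j$ by $u_j\ge0$ and sum over $W$. This gives $\langle Jw,w\rangle\le\rho\|u_W\|_1$. On the other hand, $\langle Jw,w\rangle\ge\|u_W\|_1^2/(n\operatorname{tr}H^{-1})$. Therefore $\|u_W\|_1\le(\Lambda-2)\rho$.

Both vectors $f$ have components at most one. Thus (5.3) for $v^f$ yields

$$\langle f,u\rangle\le\rho+(1+\|Jv^f\|)\|u_W\|_1\le\Lambda^2\rho. \tag{5.4}$$

Since $z,c\ge0$, we have $\|u\|_1\le\sum_iu_i+2\|c\|_1$. So (5.4) with $f=(1,\dots,1)$ gives

$$1+\|u\|_1\le\Lambda+\Lambda^2\eta(1+\|u\|_1).$$

Hence $1+\|u\|_1\le2\Lambda$ and $\rho\le2\Lambda\eta$. Now (5.4) with $f=(x-c)/\sigma$ gives $\langle x-c,u\rangle\le2\Lambda^3\eta\sigma=\sigma^2/3$. Finally,

$$\|x-z\|^2-\|c-z\|^2=\|x-c\|^2-2\langle x-c,u\rangle\ge\sigma^2/3.\qquad∎$$

**Theorem 5.3.** *Let $F$ be continuous and monotone, and let NCP($F$) be solvable. Then the iterates of Algorithm 5.1, in exact arithmetic, are Fejér monotone and terminate at or converge to a solution.*

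*Suppose further that $\bar x$ is a solution with $d$ degenerate indices, that $\nabla F$ exists and is Lipschitz continuous near $\bar x$, and that $\nabla F(\bar x)$ is positive definite. Then, for every $x^k\ge0$ sufficiently close to $\bar x$ and different from it,*

$$\|x^{k+1}-\bar x\|=O(\|x^k-\bar x\|^4),$$

*and the iteration uses at most $d+4$ evaluations and $O(1)$ stages of size polynomial in $n$.*

*Proof.* Fejér monotonicity follows from Lemma 5.2 and the properties of the safeguard. If only finitely many Newton points are accepted, those properties also give convergence. Otherwise, (5.2) shows that $\sigma\to0$ along the accepted steps, and so $r(x^k)\to0$ along them. The bounded sequence $\{x^k\}$ then has a solution as an accumulation point. By (1.2), it converges to that solution.

For the local assertion, let $x=x^k$ and $\delta=\|x-\bar x\|$. Positive definiteness gives the error bound $\delta=O(\|r(x)\|)$ [15, Lemma 4.1], and Lipschitz continuity gives $\|r(x)\|=O(\delta)$. For small $\delta$, the sets $P$ and $Z$ are therefore the supports of $\bar x$ and $F(\bar x)$, and $|W|=d$.

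For $y$ near $\bar x$, the matrix $\nabla F(y)_{PP}$ has a bounded inverse, and

$$F(y)+\nabla F(y)(\bar x-y)=F(\bar x)+O(\|y-\bar x\|^2).$$

Hence $\mathcal N(y)=\bar x+O(\|y-\bar x\|^2)$. It follows that

$$a=\bar x+O(\delta^2),\qquad c=\bar x+O(\delta^4),\qquad F(a)+J(c-a)=F(\bar x)+O(\delta^4),$$

and so $g=F(\bar x)+O(\delta^4)$. Thus $\Lambda$ stays bounded, and $\sigma$ and $\eta$ lie between positive multiples of $\delta$. For small $\delta$, all tests in the Newton Step are passed and $6\Lambda^4\sigma\le1$. The points $c+\sigma^2v$ are feasible because $\bar x_P>0$ and $v_i\ge0$ outside $P$. They lie within $O(\delta^2)$ of $a$, so

$$F(c+\sigma^2v)=g+\sigma^2Jv+O(\delta^4).$$

Since $\sigma^2\eta$ is of exact order $\delta^3$, condition (5.1) holds and $c$ is accepted.

The trial points are $x$, $a$, and the $d+2$ probes. The remaining work consists of a fixed number of batches of linear systems, rational expressions, and comparisons. Definiteness of $H$ is tested by its leading principal minors, and Euclidean norms are compared through their squares. Each batch takes $O(1)$ stages of polynomial size. ∎

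*Remark.* The proof of Lemma 5.2 does not use the accuracy of $J$, $c$, or $g$. It also remains valid for inexact values of $F$ at the probes, provided that a bound on their error is added to the norm in (5.1). Thus rounding the data does not by itself prevent a method from certifying a Newton step.

## 6. Concluding remarks

Near a solution with positive definite, Lipschitz continuous Jacobian, an unguarded active-set Newton step needs one evaluation and one linear system. The method of Solodov and Svaiter adds Fejér monotonicity, using two evaluations and one LCP. With a bounded number of exact stages of polynomial size in place of the LCP, the worst-case number of evaluations lies between $d-O(\log n)$ and $d+4$.

The lower bound counts successive stages, not total arithmetic work. It applies to deterministic methods that are stable on all admissible problems, and so it does not cover methods that are given a Lipschitz constant for $\nabla F$. We do not know whether $T^2$ can be replaced by $T$ in (4.4).
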